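# Matching the Optimum of Small Cell Caching under Hard Bandwidth Constraints with Logarithmically More Total Storage

Claude

*Autonomous unpublished manuscript*

***Abstract*—A small cell base station (SBS) can serve a request only if it stores the file and has bandwidth left. Under both constraints, the minimum macrocell load cannot be approximated within any factor unless P = NP. We determine how much additional storage lets a polynomial-time algorithm match this minimum exactly, with no additional bandwidth. For equal-size files, arbitrary coverage and arbitrary per-request routing costs, a randomized algorithm finds an integral policy that respects every bandwidth constraint and costs no more than the optimum for the original caches. For fixed ε > 0, it enlarges each cache by a factor (1+ε) ln Λ + O(1), where Λ counts the demanded (user class, file) pairs. It also adds O(1) files per SBS on average, and O(d+1) at an SBS that overlaps d others. If no user is covered by more than f SBSs, a factor f and d+3 added files suffice. The leading term ln Λ is optimal unless NP = RP, and f is optimal under the Unique Games Conjecture. Removing the additive term in polynomial time would give a subpolynomial approximation for directed Steiner tree. Our main tool is a rounding theorem that preserves any given linear statistics of a fractional routing exactly.**

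***Index Terms*—Joint caching and routing, hard capacities, resource augmentation, dependent rounding.**

## I. Introduction

Caches at small cell base stations (SBSs) move traffic away from the macrocell base station (MBS). In congested areas, the gain also depends on how many requests each SBS can transmit. Poularakis, Iosifidis and Tassiulas [1] captured both limits in the *joint routing and caching problem for unsplittable requests* (JRC-UR), which minimizes the number of requests left to the MBS.

### A. Motivation

The goal of [1] was a guarantee on the MBS load that leaves bandwidth untouched, because bandwidth is difficult to expand. The ratio obtained there grows with the number of files and applies only when demand exceeds the total SBS bandwidth. A later randomized rounding algorithm [3] matches the fractional optimum in expectation, but its bounds allow both storage and bandwidth to be exceeded by factors above 4.

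Some constraint must be relaxed, since it is NP-hard to decide whether the MBS load can be zero. This holds even with unlimited bandwidth, so the relaxed resource has to be storage. We therefore ask: *how much more storage does an efficient algorithm need to reach the optimum exactly, using the same bandwidth?*

Without bandwidth constraints, this is a question about covering. With them, the files at an SBS compete for its capacity, and the number of served requests is not submodular in the placement [3]. Sampling a placement and renormalizing the routing perturbs the loads, and a saturated SBS tolerates no increase.

### B. Methodology and Contributions

We show that bandwidth constraints do not change the multiplicative price of optimality. It is the same as for set cover, up to an additive number of files. The main idea is to commit each request to cached copies gradually, while its uncommitted part continues to follow the fractional routing. Every step is then linear in the caching decisions, so all loads can be held exactly fixed.

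Our contributions are as follows.

- *Exact rounding.* A fractional placement can be rounded while preserving any $m$ linear statistics of its routing, with coefficients of either sign. Storage grows by a factor $(1+\varepsilon)\ln\Lambda+O_\varepsilon(1)$, plus $O_\varepsilon(1)$ copies per statistic and per cache (Theorem 2).
- *Optimal cost under hard bandwidth constraints.* With this storage we match the optimum of JRC-UR, and of its extension to arbitrary routing costs. When at most $f$ SBSs cover a user, the factor $f$ suffices (Theorem 1).
- *Other models.* The same theorem applies to service placement with several resources and to multi-hop networks with link capacities and fractional routing (Corollaries 1 and 2).
- *Lower bounds.* Both factors are optimal under standard assumptions (Theorem 4). The additive term is necessary against the linear relaxation, and removing it would also improve the approximation of directed Steiner tree (Theorem 5).

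Section II gives the model and the main result. Section III reduces it to a rounding problem, which Section IV solves. Section V proves the lower bounds, Section VI discusses earlier work, and Section VII concludes.

## II. System Model and Problem Formulation

### A. System Model

There are $N$ SBSs and a library of equal-size files. SBS $n$ can store $S_n\ge1$ files and serve $B_n$ requests, both integers. The MBS, denoted $M$, can serve every request. Each user class is covered by an arbitrary set of SBSs.

A *demand* $j$ is a pair of a user class and a file $i(j)$ that the class requests $\lambda_j\ge1$ times. There are $\Lambda$ demands, and $\mathcal N_j$ is the set of SBSs covering the class of $j$. Serving one request of $j$ from $n\in\mathcal N_j\cup\{M\}$ costs $c_{jn}$. JRC-UR is the case in which $c_{jM}=1$ and all other costs are zero. Other choices model delay or energy. All data are rational and encoded in binary.

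Let $f=\max_j|\mathcal N_j|$, and let $d_n$ be the number of other SBSs that share a user class with $n$.

### B. Motivating Example

Take SBSs $0,1,\dots,q$, each with room for one file. SBS $0$ has bandwidth $q$ and the others have bandwidth $q-1$. For $i=1,\dots,q$, class $i$ is covered by SBSs $0$ and $i$ and requests file $i$ exactly $q$ times.

A fractional policy stores a $1/q$ fraction of every file at SBS $0$ and routes that fraction of every class there. The MBS is idle. An integral policy can keep the MBS idle only by storing all $q$ files at SBS $0$.

Here $f=2$ and $d_0=\Lambda=N-1=q$. So matching the fractional optimum can require $\Omega(d_n)$ added files at one SBS, and $\Omega(N)$ in total, even after every cache is enlarged by a logarithmic factor. We will show that additions of this order always suffice.

### C. Problem Formulation

Let $x_{ni}$ indicate that SBS $n$ stores file $i$. Let $y_{jn}\ge0$ be the fraction of demand $j$ served by $n\in\mathcal N_j\cup\{M\}$. The problem is

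$$\min\ \sum_{j,n}\lambda_jc_{jn}y_{jn}\tag{1}$$

subject to

$$\sum_i x_{ni}\le S_n\quad\text{for every SBS }n,\tag{2}$$

$$\sum_j\lambda_jy_{jn}\le B_n\quad\text{for every SBS }n,\tag{3}$$

$$\sum_n y_{jn}=1,\qquad y_{jn}\le x_{n,i(j)}\quad\text{for all }j\text{ and }n\in\mathcal N_j,\tag{4}$$

$$x_{ni}\in\{0,1\},\qquad \lambda_jy_{jn}\in\mathbb Z.\tag{5}$$

Write OPT for its value. Write LP for the value when (5) is replaced by $0\le x_{ni}\le1$, so that $\mathrm{LP}\le\mathrm{OPT}$.

**Theorem 1.** *One can compute a policy that satisfies (3)–(5), costs at most LP, and stores at most $\beta S_n+e_n$ files at each SBS $n$, where*

$$e_n\le C(d_n+3),\qquad \sum_ne_n\le C(2N+1).$$

*This holds in each of the following forms.*

*(a) For every fixed $\varepsilon>0$, in expected polynomial time, with $\beta=(1+\varepsilon)\ln\Lambda+C_\varepsilon$ and $C=C_\varepsilon$. The constant $C_\varepsilon$ depends only on $\varepsilon$.*

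*(b) In deterministic polynomial time, with $\beta=f$ and $C=1$.*

Since $S_n\ge1$, part (a) multiplies the total storage by $(1+\varepsilon)\ln\Lambda+O_\varepsilon(1)$ on every instance. The same factor holds for each individual cache with $S_n\ge d_n$.

## III. Reduction to a Rounding Problem

We separate the rounding question from the network model.

**Definition 1 (Footprint-preserving rounding).** An instance has $\Lambda$ demands and a set $P$ of *copies*, partitioned into $P_0,P_1,\dots,P_N$. Copies in $P_0$ are permanently available. A copy $p\in P_n$, $n\ge1$, occupies space $s_p\ge0$ in cache $n$. Serving all of demand $j$ from $p$ produces a *footprint* $a_{jp}\in\mathbb Q^m$.

A *routing* $y$ gives each demand $j$ a probability vector $y_j$ on $P$. Its footprint is

$$F(y)=\sum_{j,p}y_{jp}a_{jp}.$$

The input includes a routing $y$ and a vector $x\in[0,1]^P$ with $y_{jp}\le x_p$. The *local dimension* of cache $n$ is

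$$r_n=\dim\operatorname{span}\{a_{jp}-a_{jq}:\ p\in P_n,\ y_{jp}>0,\ y_{jq}>0\}.$$

A *$(\beta,C)$-rounding* consists of sets $Z',Z''\subseteq P\setminus P_0$ and a routing $\hat y$ with the following properties.

1. $F(\hat y)=F(y)$.
2. $\hat y_{jp}>0$ only if $y_{jp}>0$ and $p\in P_0\cup Z'\cup Z''$.
3. $\sum_{p\in Z'\cap P_n}s_p\le\beta\sum_{p\in P_n}s_px_p$ for every $n\ge1$.
4. $|Z''\cap P_n|\le C(r_n+1)$ for every $n\ge1$, and $|Z''|\le C(m+N)$.

### A. The Reduction

Solve the relaxation of (1)–(5). Let $P_n$ contain one unit-size copy $(n,i)$ for each file $i$, and let $P_0=\{M\}$ with $x_M=1$. The relaxed solution supplies $x$ and $y$.

Footprints have $m=N+1$ coordinates, one for the load of each SBS and one for the cost. Serving $j$ from SBS $n$ contributes $\lambda_j$ to load $n$ and $\lambda_jc_{jn}$ to the cost. Serving $j$ from the MBS contributes only the cost $\lambda_jc_{jM}$.

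### B. The Reduction Proof

**Lemma 1.** *A $(\beta,C)$-rounding of this instance yields, in polynomial time, a policy with the guarantees of Theorem 1.*

*Proof:* Store the copies in $Z'\cup Z''$. The vectors defining $r_n$ involve only the cost, the load of $n$, and the loads of its $d_n$ neighbors. Hence $r_n\le d_n+2$, and the storage bounds follow.

The routing $\hat y$ uses only stored copies. By property 1, it satisfies (3) and costs LP. For a fixed placement, minimizing (1) is a transportation problem in the variables $\lambda_jy_{jn}$, with integral demands and capacities. It has an integral optimum, which can be found in polynomial time and costs no more than $\hat y$. ■

## IV. Rounding Algorithms

We first give a rounding step that preserves linear equations while controlling a sum of products. We then use it to prove the logarithmic bound, and afterwards treat bounded overlap and other models.

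### A. A Rounding Step

A coordinate is *fractional* if it lies in $(0,1)$.

**Lemma 2.** *Fix rational constants $\theta\in(0,1)$ and $\Gamma\ge1$. Let*

$$\Phi(z)=\sum_r\omega_r\prod_{p\in P}(1+\gamma_{rp}z_p)^\theta,$$

*where $\omega_r>0$, $-\theta\le\gamma_{rp}\le\Gamma$, and every $p$ has some $\gamma_{rp}\ne0$. Given $z^0\in[0,1]^P$, rational vectors $w_p$, and a list of subsets of $P$, one can find in expected polynomial time a point $z\in[0,1]^P$ such that:*

*(a) $\sum_pz_pw_p=\sum_pz^0_pw_p$;*

*(b) $\Phi(z)\le2\Phi(z^0)$;*

*(c) every listed set $Q$ has at most $\frac{2}{1-\theta}\operatorname{rank}\{w_p:p\in Q\}$ fractional coordinates.*

*Proof:* We run a random walk from $z^0$. Suppose that the current point $z$ violates (c) for $Q$, and let $A$ be the set of fractional coordinates in $Q$. The space

$$U=\Big\{u\in\mathbb R^A:\sum_{p\in A}u_pw_p=0\Big\}$$

has dimension greater than $(1+\theta)|A|/2$.

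*Direction.* Let $\Phi_r$ be the $r$th term of $\Phi(z)$, and put $g_{rp}=\gamma_{rp}/(1+\gamma_{rp}z_p)$. Then $|g_{rp}|\le G:=\max\{\Gamma,1/(1-\theta)\}$. Define quadratic forms on $\mathbb R^A$ by

$$H(u)=\sum_r\Phi_r\Big(\sum_pg_{rp}u_p\Big)^2,\qquad D(u)=\sum_r\Phi_r\sum_pg_{rp}^2u_p^2.$$

The form $D$ is positive definite and is the diagonal part of $H$. Over any $D$-orthogonal basis of $\mathbb R^A$, the nonnegative ratios $H(u)/D(u)$ therefore sum to $\operatorname{tr}(D^{-1}H)=|A|$. Take a $D$-orthogonal basis of $U$, which extends to such a basis. One of its vectors satisfies

$$H(u)\le\frac{2}{1+\theta}D(u).\tag{6}$$

Scale this vector so that $\|u\|_1=1$.

*Effect of a step.* Fix $r$, and write $s=\sum_pg_{rp}u_p$ and $q=\sum_pg_{rp}^2u_p^2$. Moving to $z+\tau u$ multiplies $\Phi_r$ by $\phi(\tau)=e^{L(\tau)}$, where

$$L(\tau)=\theta\sum_p\ln(1+\tau g_{rp}u_p).$$

We have $\phi''(0)=\theta^2s^2-\theta q$. For $|\tau|\le1/(2G)$,

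$$\phi\le\sqrt e,\quad |L'|\le\min\{2G,\ |s|+\sqrt q\},\quad |L''|\le4q,\quad |L'''|\le16Gq.$$

Since $\phi'''=\phi\,(L'^3+3L'L''+L''')$, this gives $|\phi'''|\le78G(s^2+q)$. For $0\le\tau\le1/(2G)$, Taylor's theorem and (6) yield

$$\begin{aligned}\frac{\Phi(z+\tau u)+\Phi(z-\tau u)}2-\Phi(z)&\le\frac{\tau^2}2\big(\theta^2H(u)-\theta D(u)\big)+13G\tau^3\big(H(u)+D(u)\big)\\&\le\tau^2D(u)\Big(-\frac{\theta(1-\theta)}4+39G\tau\Big).\end{aligned}\tag{7}$$

The right side is negative for $0<\tau\le\tau_0:=\theta(1-\theta)/(320G)$. Choose the largest $\tau\le\tau_0$ for which both $z\pm\tau u$ lie in the cube, and move to one of them uniformly at random. This preserves (a), and $\Phi$ is a nonnegative supermartingale.

*Termination.* The expectation of $\sum_pz_p(1-z_p)$ never increases. A step of length $\tau_0$ lowers it by at least $\tau_0^2/|P|$. A shorter step makes a coordinate permanently integral with probability at least $1/2$. So (c) holds after at most $|P|^2/(4\tau_0^2)+2|P|$ steps in expectation.

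By Markov's inequality, the final potential is at most $\frac32\Phi(z^0)$ with probability at least $1/3$. We abort runs that exceed ten times the step bound, and repeat until (b) is verified.

*Precision.* Inequality (7) has constant slack. It therefore suffices to choose $u$ using rational approximations of $\Phi_r$ and $g_{rp}$ with inverse-polynomial relative error, while keeping $u\in U$ exactly. Then $u$ has polynomial encoding length, independent of the number of earlier steps. Each step adds polynomially many bits to a common denominator of $z$. ■

### B. The Logarithmic Bound

**Theorem 2.** *For every fixed $\varepsilon>0$ there is a constant $C_\varepsilon$ such that every instance of Definition 1 has a $\big((1+\varepsilon)\ln\Lambda+C_\varepsilon,\ C_\varepsilon\big)$-rounding, computable in expected polynomial time.*

The algorithm has a constant number $T$ of phases that commit nearly all of each demand to selected copies. A final phase removes the remainder, using the committed mass to absorb fluctuations.

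*Proof:* Choose a rational $\delta>0$ with $\delta\le\min\{\varepsilon/5,1/10\}$. Set

$$\theta=1-\delta,\qquad \eta=\Big\lceil\frac{3\ln(1/\delta)\ln(2/\delta)}\delta\Big\rceil,\qquad T=3^\eta,$$

$$\ell=\lceil\ln\Lambda\rceil+2T,\qquad \kappa=(1+4\delta)\ell,\qquad \bar h=3\ell/\eta.$$

Then $\kappa\le1.4\ell$ and $\theta^2\kappa\ge(1+\delta)\ell$.

*1) Preparation.* Delete the copies that $y$ does not use. Replace every other copy by $2\ell$ clones with the same size and footprints, dividing its $x$ and $y$ values equally among them. A rounding of the new instance gives one of the original. We may thus assume $0<x_p\le1/(2\ell)$. Put

$$\sigma_{jp}=\frac{y_{jp}}{x_p}\in[0,1],\qquad h_j(z)=\sum_p\sigma_{jp}z_p,\qquad \bar a_j=\sum_py_{jp}a_{jp}.$$

In particular, $h_j(\mu x)=\mu$ for every scalar $\mu$.

Each phase specifies vectors $v_p\in\mathbb Q^m$ and calls Lemma 2 with the list $P_1,\dots,P_N,P$. For $p\in P_n$ with $n\ge1$, we take $w_p=(v_p,s_p\mathbf e_n)\in\mathbb Q^{m+N}$, where $\mathbf e_n$ is the $n$th unit vector. For $p\in P_0$, we take $w_p=(v_p,0)$. The call preserves $\sum_pz_pv_p$ and every sum $\sum_{p\in P_n}s_pz_p$. A copy is *selected* if it has a positive value in the output of some phase.

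*2) The first $T$ phases.* We keep one vector $z^t$ per phase, initially $(\kappa/T)x$, and use the potential

$$\Psi=\sum_je^{\theta^2\kappa}\prod_{t=1}^T\prod_p(1-\theta\sigma_{jp}z^t_p)^\theta+\sum_j\sum_{t=1}^Te^{-\theta\kappa}\prod_p(1+T\sigma_{jp}z^t_p)^\theta.$$

By $1+w\le e^w$, each of its $\Lambda(T+1)$ terms is initially at most 1.

We also keep a routing of the form

$$b_j+\rho_jy_j,\tag{8}$$

where $b_j\ge0$ is supported on selected copies and $\rho_j\ge0$ is the uncommitted mass. Initially $b_j=0$ and $\rho_j=1$.

In phase $t$, define

$$v_p=\sum_j\rho_j\sigma_{jp}(a_{jp}-\bar a_j).$$

Apply Lemma 2 to $z^t$, using $\Psi$ with the other vectors held fixed. Then update, using the old $\rho_j$ in both formulas,

$$b_{jp}\leftarrow b_{jp}+\frac{\rho_j\sigma_{jp}z^t_p}{\bar h},\qquad \rho_j\leftarrow\rho_j\Big(1-\frac{h_j(z^t)}{\bar h}\Big).\tag{9}$$

The total mass of each demand is unchanged. The footprint of (8) changes by

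$$\frac1{\bar h}\sum_pz^t_pv_p=\frac{\kappa}{T\bar h}\sum_px_pv_p=\frac{\kappa}{T\bar h}\sum_j\rho_j\sum_py_{jp}(a_{jp}-\bar a_j)=0.$$

It remains to check that $\rho_j$ stays nonnegative. After every phase,

$$\Psi\le2^T(T+1)\Lambda\le e^\ell.\tag{10}$$

For $w\in[0,1]$ we have $1+Tw\ge(1+T)^w$. Applied to the second sum in $\Psi$, this gives $(1+T)^{\theta h_j(z^t)}\le e^{\ell+\theta\kappa}$. Hence

$$h_j(z^t)\le\frac{\ell/\theta+\kappa}{\ln(1+T)}\le\bar h,$$

as required. Thus (8) is always a routing with footprint $F(y)$.

*3) Little mass remains uncommitted.* For $w\in[0,1]$ we also have $1-\theta w\ge\delta^w$. After phase $T$, the first sum in $\Psi$ and (10) give

$$\sum_{t=1}^Th_j(z^t)\ge\frac{\theta^2\kappa-\ell}{\theta\ln(1/\delta)}\ge\frac{\delta\ell}{\ln(1/\delta)}.$$

By (9) and the choice of $\eta$, every demand now satisfies

$$\rho_j\le\exp\Big(-\frac1{\bar h}\sum_th_j(z^t)\Big)\le\exp\Big(-\frac{\eta\delta}{3\ln(1/\delta)}\Big)\le\frac\delta2.\tag{11}$$

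*4) The final phase.* Let $\mu=\delta\ell$. Let $\pi_j=b_j/(1-\rho_j)$, a probability vector on selected copies. Define

$$\hat y_{jp}(z)=\frac{\rho_j\sigma_{jp}z_p}\mu+\Big(1-\frac{\rho_jh_j(z)}\mu\Big)\pi_{jp}.\tag{12}$$

For every $z$, each row of (12) sums to 1. At $z=\mu x$, it equals the routing (8). Moreover, $F(\hat y(z))$ is a constant plus $\sum_pz_pv_p$, where now

$$v_p=\frac1\mu\sum_j\rho_j\sigma_{jp}\Big(a_{jp}-\sum_q\pi_{jq}a_{jq}\Big).$$

Apply Lemma 2 from $\mu x$ with these vectors and the potential $\sum_j\prod_p(1+2\sigma_{jp}z_p)^\theta$. Its output $z$ satisfies $F(\hat y(z))=F(y)$.

The output also satisfies $3^{\theta h_j(z)}\le2\Lambda e^{2\theta\mu}$, so $h_j(z)\le\ell/\theta+2\mu\le2\ell$. Together with (11), this gives $\rho_jh_j(z)\le\mu$. Thus (12) is nonnegative. It uses only selected copies, and only pairs $(j,p)$ with $y_{jp}>0$.

*5) Storage.* Among the copies outside $P_0$, let $Z'$ contain those with value 1 in some output, and let $Z''$ contain those with a fractional value in some output. Each phase preserves $\sum_{p\in P_n}s_pz_p$, so

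$$\sum_{p\in Z'\cap P_n}s_p\le(\kappa+\mu)\sum_{p\in P_n}s_px_p=(1+5\delta)\,\ell\sum_{p\in P_n}s_px_p.$$

In every phase, the vectors $v_p$ with $p\in P_n$ lie in the space defining $r_n$. Hence the vectors $w_p$ have rank at most $r_n+1$ on $P_n$, and at most $m+N$ on $P$. Lemma 2(c) gives property 4 with $C=2(T+1)/\delta$. Since $T$ depends only on $\varepsilon$, the theorem follows. ■

Theorem 2 and Lemma 1 prove Theorem 1(a). The constant is large, namely $C_\varepsilon=\exp\big(O(\varepsilon^{-1}\log^2(1/\varepsilon))\big)$ for small $\varepsilon$. The next algorithm has small constants.

### C. The Case of Bounded Overlap

**Theorem 3.** *If each $y_j$ uses at most $f$ copies outside $P_0$, an $(f,1)$-rounding can be computed in deterministic polynomial time.*

*Proof:* Call $p\notin P_0$ *small* if $x_p<1/f$, and call all other copies *large*. Discard the copies with $x_p=0$.

Each demand puts mass less than 1 on small copies. Let $\pi_j$ be the restriction of $y_j$ to large copies, normalized to mass 1. For a vector $z$ indexed by the small copies, with entries in $[0,1]$, route the fraction $z_py_{jp}/(fx_p)$ of demand $j$ to each small copy $p$. There are at most $f$ such fractions, each at most $1/f$. Route the remainder according to $\pi_j$.

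This routing is affine in $z$, and it equals $y$ when $z_p=fx_p$. In its footprint, the coefficient of $z_p$ is

$$v_p=\sum_j\frac{y_{jp}}{fx_p}\Big(a_{jp}-\sum_q\pi_{jq}a_{jq}\Big).$$

Put $w_p=(v_p,s_p\mathbf e_n)$ for $p\in P_n$, and compute a vertex of

$$\Big\{z:\ 0\le z\le1,\ \ \sum_pz_pw_p=\sum_pfx_pw_p\Big\},$$

where the sums range over small copies. The footprint is preserved.

At a vertex, the vectors $w_p$ of the fractional coordinates are linearly independent. There are therefore at most $r_n+1$ of them in $P_n$, and at most $m+N$ in total. These copies form $Z''$.

Let $Z'$ contain the large copies outside $P_0$ and the small copies with $z_p=1$. A large copy has $s_p\le fs_px_p$, and the sum of $s_pz_p$ over the small copies of each cache is preserved. This gives property 3 with $\beta=f$. ■

With Lemma 1, this proves Theorem 1(b). The algorithm solves two linear programs and one transportation problem.

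### D. Consequences for Other Models

Let $\beta=(1+\varepsilon)\ln\Lambda+C_\varepsilon$. In the service placement problem of [3], each of $\Lambda$ users requests one service. Services have arbitrary storage sizes and consume computation, uplink and downlink capacity. The objective is the number of users sent to the cloud.

**Corollary 1.** *In expected polynomial time, one can find an integral solution that respects all computation, uplink and downlink capacities and sends at most $\mathrm{OPT}+3N$ users to the cloud. It uses at most $\beta$ times the storage of each station, plus $O_\varepsilon(N)$ service copies in total.*

*Proof:* Apply Theorem 2 to the linear relaxation, with $3N$ footprint coordinates for the resources and one for the cloud load. Fix the resulting placement and take a basic optimal fractional routing. It has at most $\Lambda+3N$ positive variables, so it splits at most $3N$ users. Send those users to the cloud. ■

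Next consider a directed network with $N$ caches and $E$ capacitated links. Each demand may be divided among listed paths, each starting at a cache or a permanent server and having its own cost.

**Corollary 2.** *For a feasible instance, one can find in expected polynomial time an integral placement and a fractional routing that respect every link capacity and cost at most the optimum. The placement uses at most $\beta$ times each cache, plus $O_\varepsilon(N+E)$ copies in total.*

*Proof:* Solve the relaxation in which the fraction of a demand served from copy $p$ is at most $x_p$. Let $a_{jp}$ list the link loads and the cost of serving all of $j$ from $p$, using the mixture of paths in this solution. Apply Theorem 2 with $m=E+1$, and keep those mixtures. ■

## V. Performance Limits

We now show that the factors cannot be improved, and that the additive term reflects a computational obstacle. The instances use general coverage sets and need not be geometric.

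### A. The Multiplicative Factors

We use two known results on set cover with $K$ elements and $N$ sets.

- For every $\alpha>0$, approximation within $(1-\alpha)\ln K$ is NP-hard [16], [17]. One may assume $N\le K^\alpha$. Indeed, in the reduction of [16], the universe of the partition system may be any sufficiently large fixed power of the size of the projection game, and the number of sets does not depend on it.
- If each element lies in $f$ sets, approximation within $f-1-\alpha$ is NP-hard for $f\ge3$ [18]. Approximation within $f-\alpha$ is NP-hard for $f\ge2$ under the Unique Games Conjecture [19].

**Theorem 4.** *Fix a small $\varepsilon>0$ and an integer $c\ge1$. Consider JRC-UR instances with $\mathrm{OPT}=0$ and unlimited bandwidth. Finding a policy with zero MBS load and at most $\beta\sum_nS_n+N^c$ cached copies in total is NP-hard in each of these cases:*

*(a) $\beta=(1-\varepsilon)\ln\Lambda$;*

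*(b) $\beta=f-1-\varepsilon$, for fixed $f\ge3$;*

*(c) $\beta=f-\varepsilon$, for fixed $f\ge2$, assuming the Unique Games Conjecture.*

*Proof:* Take a set cover instance with sets indexed by $\mathbb Z_N$, and guess its optimum $k$. Put $R=N^c$. Create one SBS for each $n\in\mathbb Z_N$, with $S_n=kR$.

For each shift $a\in\mathbb Z_N$, create $R$ files and one user class $(u,a)$ for each element $u$. This class requests each of those $R$ files once. It is covered by SBS $n$ exactly when set $n+a$ contains $u$. Thus $\Lambda=KNR$, and $f$ is the maximum element frequency.

Given a cover $\mathcal C$ of size $k$, store each file of shift $a$ at the SBSs in $\mathcal C-a$. Every SBS stores exactly $kR$ files, so $\mathrm{OPT}=0$.

Conversely, in a policy with zero MBS load, the locations of each file form a shifted cover. Under the stated bound, one of the $NR$ files has at most $\beta k+1/N$ copies. This approximates set cover within $\beta+1/N$, which proves (b) and (c). For (a), use $\ln\Lambda\le(1+(c+1)\alpha)\ln K$ and take $\alpha$ small. ■

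An algorithm with any finite approximation ratio must return zero MBS load on these instances. Thus, on large caches and to leading order, the storage needed for any finite ratio with unlimited bandwidth already suffices for ratio 1 with the original bandwidth.

### B. The Additive Term

In *directed Steiner tree* (DST), we seek a cheapest subgraph of a $\nu$-vertex digraph that connects a root to $k$ terminals. The best known polynomial-time ratio is $O(k^\varepsilon)$ for fixed $\varepsilon$ [21]. Conditional lower bounds exclude polylogarithmic ratios in deterministic polynomial time [22].

**Theorem 5.** *Suppose that, on every JRC-UR instance of encoding length $L$, a polynomial-time algorithm respects all bandwidth constraints, has MBS load at most OPT, and stores at most $\beta S_n$ files at each SBS, with $\beta=L^{o(1)}$. Then DST has a polynomial-time $\nu^{o(1)}$-approximation.*

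*Proof:* Let $W^*$ be the DST optimum. It suffices to find a rooted tree whose cost per terminal is at most $\nu^{o(1)}W^*/k$. Repeating on the remaining terminals loses only a factor $O(\log k)$.

*1) A regular subtree.* For every $h$, the metric closure contains a Steiner tree of height at most $h$ and cost $W=O(hk^{1/h})W^*$ [20]. Embed it in a layered graph with the root in layer 0, copies of all vertices in layers $1,\dots,h-1$, and the terminals in layer $h$. Successive copies of a vertex are joined at zero cost. We may assume the tree has at most $hk$ arcs.

Guess its largest arc cost $c^*$. Round each of its arc costs up to a value $c^*/2^i$ with $0\le i\le\lceil\log_2(hk)\rceil$. The rounded cost is at most $3W$.

Process the layers $t=h,\dots,1$ as follows. Among the arcs entering layer $t$, keep those with the most common rounded cost $c_t$. Group their parents by the number of remaining children, rounded down to a power of two. Keep the group with the most children in total, and trim each of its members to that power of two, $b_t$.

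When layer $t$ is processed, its surviving vertices have equally many leaves below them. So each layer loses a factor $O(\log^2\nu)$ of the leaves. The resulting subtree has $q=b_1\cdots b_h\ge k/(\log\nu)^{O(h)}$ terminals, and

$$\sum_tc_t\,b_1\cdots b_t\le3W.\tag{13}$$

For $h\le\log\nu/\log\log\nu$, all choices of $(b_t,c_t)_{t\le h}$ can be enumerated in polynomial time. For each choice, keep in the layered graph only the arcs entering layer $t$ that cost at most $c_t$.

*2) The caching instance.* Call the vertices of layers $1,\dots,h-1$ *inner*, and let $N'$ be their number. Each vertex in a layer $t<h$ becomes an SBS with bandwidth $k$ and storage $b_{t+1}+1$.

Each vertex other than the root has its own file and user class. The class of an inner vertex makes $k$ requests and is covered by that vertex and its in-neighbors. The class of a terminal makes one request and is covered by its in-neighbors.

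The regular subtree gives a feasible policy. If a vertex $v$ of the subtree has $k_v$ terminals at or below it, its parent serves $k_v$ requests for its file. Each inner vertex serves the rest of its own class. Every inner SBS then has load $k$, and the root has load $q$. So the assumed algorithm serves at least $kN'+q$ requests at SBSs.

*3) Recovering a tree.* Keep the arc $(u,v)$ if SBS $u$ serves the file of $v\ne u$. Suppose that $N''$ inner vertices and $q'$ terminals are reachable from the root.

Reachable SBSs serve only files of reachable vertices, hence at most $kN''+q'$ requests. The other SBSs serve at most $k(N'-N'')$. Therefore $q'\ge q$.

Out-degrees in layer $t-1$ are at most $2\beta b_t$. By (13), the reachable subgraph costs at most $3(2\beta)^hW$. Its cost per terminal is thus at most

$$k^{1/h}(\beta\log\nu)^{O(h)}\,W^*/k.$$

We try all permitted $h$ and keep the best result. Since $\beta=\nu^{o(1)}$, a sufficiently slowly growing $h$ makes the leading factor $\nu^{o(1)}$. ■

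## VI. Related Work

Small cell caching without bandwidth limits was studied in [2], and the model used here is from [1]. For maximizing the number of locally served requests, the separable assignment framework [4] gives a ratio of $1-1/e$. This gives no ratio for the MBS load. The rounding in [3] exceeds both storage and bandwidth, as do the algorithms of [5], [6] for metric access costs. Theorem 1 loses nothing in bandwidth or cost and needs no metric. In exchange, its storage factor can be larger than the factors in [3], [6].

Wolsey's theorem [7] gives a logarithmic ratio for covering with hard capacities when each set has its own capacity. It relies on submodularity, which fails when copies share the bandwidth of an SBS. Kao [8] and Wong [9] obtained ratio $f$ for hard-capacitated vertex cover in hypergraphs. Theorem 3 uses their combination of threshold rounding and extreme-point counting, applied to shared constraints.

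Non-metric $k$-median is the case of Definition 1 with one cache and one footprint coordinate. Lin and Vitter [10] obtained cost $(1+\varepsilon)\mathrm{OPT}$ with $O(\varepsilon^{-1}k\log\Lambda)$ medians. Young [11] obtained cost at most OPT with $(1+2\ln(\Lambda/k))k$ medians, which is the closest earlier exact guarantee we know. For this case, Theorem 2 gives $((1+\varepsilon)\ln\Lambda+O_\varepsilon(1))k$ medians. It also preserves any number of further statistics, at $O_\varepsilon(1)$ medians each.

Lemma 2 builds on established methods. Product potentials come from pipage rounding [12]. Rounding that keeps linear constraints while behaving almost independently appears in [13], [14]. Finding a direction of small curvature by a trace bound is standard in discrepancy theory [15]. These methods preserve linear functions of the placement, whereas the loads of a renormalized routing are not linear in the placement. The new step is the gradual commitment (9), completed by (12), which makes the footprint linear in every phase.

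Theorem 5 uses Zelikovsky's height reduction [20]. Reductions that transfer subpolynomial approximability from other problems to DST appear in [23].

## VII. Conclusion

We showed that the optimum of joint caching and routing can be matched in polynomial time without exceeding any bandwidth constraint. It suffices to enlarge the caches by a factor of about $\ln\Lambda$, or by $f$, and to add a constant number of files per SBS on average. These factors are already necessary, under standard assumptions, when bandwidth is unlimited. The effect of bandwidth is confined to the additive term, which at each SBS is bounded in terms of the number of overlapping cells. It remains open whether the logarithmic bound holds with practical constants, and whether geometric coverage permits a smaller factor in dense networks.
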